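# From Approximate to Pure Privacy: Sharp Max-Information Bounds for Differentially Private Learning Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate max-information turns privacy guarantees into generalization guarantees, so it matters how large it can be for a private algorithm. We study this worst case for datasets of $n$ independent points. For pure $\epsilon$-differential privacy we determine it exactly, for all parameter values. For $(\epsilon,\delta)$-differential privacy we show that the worst case at level $\beta$ equals the pure worst case at level $(\beta-n\delta)/(1-n\delta)$, up to an explicit additive term that is at most logarithmic in $n$. We also obtain the optimal coefficients of $n$ and $\sqrt n$, with a bounded remainder, and a closed-form bound that improves each of the three terms in the recent bound of Lampert, Cairney-Leeming and Zakerinia. The results tighten PAC-Bayes bounds with privately learned priors.

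## 1 Introduction

A model that depends only weakly on its training set cannot overfit it by much. Differential privacy enforces weak dependence one data point at a time. Approximate max-information (Dwork et al., 2015) measures the dependence on the whole dataset, in a form that lets arguments designed for fresh data be applied to the training data. It is used in adaptive data analysis, in post-selection testing (Rogers et al., 2016), and in PAC-Bayes bounds with data-dependent priors (Dziugaite & Roy, 2018; Rivasplata et al., 2020).

These applications need a conversion from privacy to max-information. Dwork et al. (2015) gave one for pure privacy. Rogers et al. (2016) treated approximate privacy, with unspecified constants. The strongest conversion we know of is Theorem 1 of Lampert, Cairney-Leeming and Zakerinia (2026), henceforth LCZ. It has leading term $n\epsilon^2/8$ and pays for $\delta>0$ with a penalty proportional to $n\delta/(\beta-n\delta)$. Recent bounds for the Shannon mutual information (Feldman et al., 2026) control an average, and not the tail that is needed here.

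This leaves open whether the leading constant is right, whether the penalty is real, and which private algorithms reveal the most. We address all three questions.

**In Section 3, we compute the worst-case max-information under pure privacy exactly, and reduce approximate privacy to the pure case up to a small additive term.** The constant $\epsilon^2/8$ turns out to be suboptimal for every $\epsilon$, and the penalty can be dropped for large $n$.

**In Section 4, we exhibit algorithms that match the upper bounds.** Section 5 gives the consequences for PAC-Bayes bounds.

## 2 Background

A randomized algorithm $\mathcal A$ receives a dataset $S=(X_1,\dots,X_n)$ with independent entries. The data and output spaces are arbitrary measurable spaces. Logarithms are natural, $u_+=\max\{u,0\}$, and $\epsilon>0$ throughout.

**Differential Privacy.** The algorithm is $(\epsilon,\delta)$-DP if $\Pr\{\mathcal A(s)\in O\}\le e^\epsilon\Pr\{\mathcal A(s')\in O\}+\delta$ for all events $O$ and all datasets $s,s'$ that differ in one entry. The case $\delta=0$ is called pure DP.

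**Approximate Max-Information.** Let $P$ be the joint law of $(S,\mathcal A(S))$ and $Q$ the product of its marginals. For $\beta\in[0,1)$, the approximate max-information $I^\beta_\infty(\mathcal A(S),S)$ is the least $\kappa$ such that
$$P(F)\le e^\kappa Q(F)+\beta\qquad\text{for all events }F.\tag{1}$$
We write $I^*_n(\epsilon,\delta,\beta)$ for its supremum over all $(\epsilon,\delta)$-DP algorithms and all product distributions. Our lower bounds use i.i.d. data, so all results also hold if the supremum is restricted to that case.

For $n\delta\le\beta<1$, put
$$\beta_0=\beta-n\delta,\qquad \bar\beta=\frac{\beta-n\delta}{1-n\delta}\ \ge\beta_0 .$$
For i.i.d. data, LCZ prove that no finite bound exists if $0<\beta<n\delta$, that $I^\beta_\infty\le n\epsilon$ if $\beta\ge n\delta$, and that for $\beta>n\delta$
$$I^\beta_\infty\le \frac{n\epsilon^2}{8}+\epsilon\sqrt{\frac n2\log\frac1{\beta_0}}+\frac{n\delta}{\beta_0}\Big(e^{2\epsilon}+\epsilon-1+e^{\sqrt{32\log(1/\beta_0)/n}}\Big).\tag{2}$$

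**Binomial Tests.** For $q\in(0,1)$, define $p$ by $\frac p{1-p}=e^\epsilon\frac q{1-q}$. Write $B_j(q)=\Pr\{\mathrm{Bin}(n,q)\ge j\}$ and set
$$K_n(\beta)=\sup\Big\{\log\frac{B_j(p)-\beta}{B_j(q)}\ :\ 0<q<1,\ \ 0\le j\le n,\ \ B_j(p)>\beta\Big\}.\tag{3}$$
This quantity is known from a different problem. It is the optimal privacy parameter for the *non-adaptive* composition of $n$ bounded-range mechanisms, and it can be computed efficiently (Dong, Durfee & Rogers, 2020, Theorem 3).

The largest KL divergence of $\mathrm{Ber}(p)$ from $\mathrm{Ber}(q)$, and the variance of the log-likelihood ratio at the maximizer, are
$$C(\epsilon)=\frac{\epsilon}{1-e^{-\epsilon}}-1-\log\frac{\epsilon}{1-e^{-\epsilon}},\qquad V(\epsilon)=\epsilon^2p_*(1-p_*),\qquad p_*=\frac1{1-e^{-\epsilon}}-\frac1\epsilon .$$
The constant $C(\epsilon)$ also appears in Dong et al. (2020). It is the large-alphabet limit of the optimal mutual information under local privacy (Wang et al., 2016).

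## 3 From Privacy to Worst-Case Max-Information

All proofs are in Appendix A. We begin with pure privacy.

**Theorem 1.** *For all $n\ge1$, $\epsilon>0$ and $\beta\in[0,1)$,*
$$I^*_n(\epsilon,0,\beta)=K_n(\beta).$$

**Discussion.** Rogers et al. (2016) and LCZ reveal the data points one at a time and bound each posterior-to-prior ratio given the past. Under pure DP these ratios have bounded range. If nothing else is used, the best possible outcome is the *adaptive* composition bound of Dong et al. (2020), which they show can be strictly larger than the non-adaptive one. Theorem 1 says that a private algorithm cannot exploit this adaptivity. The reason is that privacy also ties together the futures that follow different values of the current point.

For approximate privacy, define
$$\omega=\frac{7(1+2\epsilon)}{1-\bar\beta}.$$

**Theorem 2.** *Let $n\delta<\beta<1$.*

*1) It holds that*
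$$K_n(\bar\beta)\ \le\ I^*_n(\epsilon,\delta,\beta)\ \le\ K_n(\bar\beta)+\omega+\epsilon\log\frac n{\bar\beta}.$$

*2) If $n\delta\le\frac12$, then for every $\eta\in(0,\bar\beta]$,*
$$I^*_n(\epsilon,\delta,\beta)\le K_n(\bar\beta-\eta)+13\epsilon/\eta .$$

**Discussion.** Up to the additive terms, the only effect of $\delta$ is to change the level from $\beta$ to $\bar\beta$. For $\beta\le\frac12$, the two sides of statement 1) differ by $O(1+\epsilon\log(n/\bar\beta))$, with an absolute constant. Statement 2) serves the high-privacy regime. With $\eta=\sqrt\epsilon$, the errors in both level and value are $O(\sqrt\epsilon)$, uniformly in $n$.

The same method gives a bound in closed form.

**Theorem 3.** *Let $n\delta<\beta<1$ and $L=\log(1/\bar\beta)$. Then*
$$I^*_n(\epsilon,\delta,\beta)\le nC(\epsilon)+\epsilon\sqrt{\frac{nL}2}+\frac{n\delta}{\beta_0}\,\epsilon\Big(1+4e^{\sqrt{8L/n}}\Big).\tag{4}$$
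*If $n\ge 8L$, the last term may be replaced by $\omega$. If $n\epsilon^2\ge8\omega^2L$, it may be omitted.*

**Discussion.** Each term of (4) is at most the corresponding term of (2), for all parameter values.

- The first satisfies $C(\epsilon)<\min\{\epsilon^2/8,\epsilon\}$.
- The second satisfies $L\le\log(1/\beta_0)$.
- For the third, put $y=e^{\sqrt{8L/n}}$ and use $4\epsilon y\le4\epsilon^2+y^2\le e^{2\epsilon}-1+y^2$.

There is also a qualitative gain near the threshold $\beta=n\delta$. The right side of (2) exceeds $n\epsilon$ as soon as $\beta_0\le\delta$. For fixed $\epsilon$ and large $n$, Theorem 3 stays below $n\epsilon$ until $\bar\beta$ is exponentially small in $n$. The special case $\delta=0$ of (4) can also be derived from the chain rule and the adaptive bound of Dong et al. (2020).

Finally, we identify the true coefficients of $n$ and $\sqrt n$. Let $\Phi$ be the standard normal distribution function.

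**Theorem 4.** *Fix $\epsilon>0$ and $\eta\in(0,\frac12)$. Uniformly over all $n,\delta,\beta$ with $n\delta<\beta<1$ and $\bar\beta\in[\eta,1-\eta]$,*
$$I^*_n(\epsilon,\delta,\beta)=nC(\epsilon)+\sqrt{nV(\epsilon)}\;\Phi^{-1}(1-\bar\beta)+O(1).$$

**Discussion.** The leading term of (4) is therefore optimal, while both bounds of LCZ exceed the truth by $\Theta(n)$. If $n\delta$ is a positive constant, even the difference between $\bar\beta$ and $\beta_0$ is visible at order $\sqrt n$. The expansion has the form of the normal approximation in channel coding (Polyanskiy et al., 2010).

## 4 Approximate Max-Information of Extremal Algorithms

Let the data be uniform on $\{1,\dots,d\}$, and let $p,q$ be as in (3). The *unary encoding* of a point $x$ consists of $d$ independent bits, where bit $x$ has mean $p$ and all others have mean $q$ (Erlingsson et al., 2014; Wang et al., 2017). We combine it with the disclosure mechanism that LCZ use for their impossibility result. For $n\delta<1$, define the algorithm $\mathcal U_{q,d}$ as follows.

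- With probability $n\delta$, output $(i,X_i)$ for a uniformly random index $i$.
- Otherwise, output independent unary encodings of $X_1,\dots,X_n$.

**Proposition 5.** *The algorithm $\mathcal U_{q,d}$ is $(\epsilon,\delta)$-DP. For $n\delta\le\beta<1$,*
$$\sup_{q,d}I^\beta_\infty(\mathcal U_{q,d}(S),S)\ge K_n(\bar\beta).$$

**Discussion.** For $\delta=0$ this algorithm is locally private. By Theorem 1, a trusted curator can therefore reveal no more max-information than local randomization does. Since $K_n(0)=n\epsilon$, the proposition also shows that the bound $n\epsilon$ of LCZ is exact at $\beta=n\delta$.

By analogy with optimal composition (Kairouz et al., 2015), one might expect this mixture to be exactly extremal for all $\delta$. It is not, so some error term in Theorem 2 is necessary.

**Proposition 6.** *For all sufficiently small $\epsilon$ there are $\delta$ and $\beta\in(2\delta,1)$ with $I^*_2(\epsilon,\delta,\beta)>K_2(\bar\beta)$.*

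## 5 PAC-Bayes Generalization Bounds from Private Priors

### 5.1 Background

Let the data be i.i.d. and let the loss take values in $[0,1]$. Write $\widehat R(\rho)$ and $R(\rho)$ for the empirical and true risk of a distribution $\rho$ over models, and $\mathrm{kl}$ for the binary KL divergence. Let the prior $\pi$ be computed from $\mathcal A(S)$. LCZ (Theorem 5), following Dziugaite & Roy (2018) and Rivasplata et al. (2020), state that for $\zeta\in(0,1)$, with probability at least $1-\zeta$, all $\rho$ satisfy
$$n\,\mathrm{kl}\big(\widehat R(\rho)\,\|\,R(\rho)\big)\le \mathrm{KL}(\rho\|\pi)+I_\infty^{\zeta/2}(\mathcal A(S),S)+\log\frac{4\sqrt n}\zeta .$$

### 5.2 Improved Guarantees

We insert Theorem 3 with $\beta=\zeta/2$, noting that $\bar\beta\le\frac12$.

**Corollary 7.** *Let $\mathcal A$ be $(\epsilon,\delta)$-DP with $n\delta<\zeta/2$, and suppose $L=\log\frac{1-n\delta}{\zeta/2-n\delta}\le n/8$. With probability at least $1-\zeta$, all $\rho$ satisfy*
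$$\mathrm{kl}\big(\widehat R(\rho)\,\|\,R(\rho)\big)\le C(\epsilon)+\epsilon\sqrt{\frac L{2n}}+\frac{\mathrm{KL}(\rho\|\pi)+14+28\epsilon+\log(4\sqrt n/\zeta)}n .$$

The table evaluates the max-information bounds for $n=50{,}000$, $\beta=0.025$ and $\delta=4\cdot10^{-7}$, rounded to integers. The last column omits the $O(1)$ remainder and is not a certified bound. The gain is modest for small $\epsilon$ and substantial for large $\epsilon$.

| $\epsilon$ | LCZ, Theorem 1 | Theorem 3 | Expansion in Theorem 4 |
|---|---|---|---|
| 0.1 | 104 | 101 | 91 |
| 1 | 6,648 | 6,528 | 6,448 |
| 4 | 113,396 | 84,945 | 84,461 |
| 8 | 400,000 | 249,051 | 247,663 |

## 6 Conclusion

The worst-case max-information of a private algorithm is governed by a binomial testing problem. This holds exactly under pure DP, and up to a small additive term under approximate DP. Appreciably better bounds must use more about an algorithm than a single pair $(\epsilon,\delta)$.

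We have not determined the exact value for $\delta>0$, and Proposition 6 rules out the simplest formula for it. The numerical constants in Theorem 2 are not optimized. We also do not treat Rényi DP or the algorithm-specific bounds of LCZ.

## A Proofs

The upper bounds share the following outline.

1. Fix the output and consider the posterior density $r$ of the whole dataset. Privacy bounds its average excess $\Delta(r)$ by $n\delta$.
2. For convex $\psi$, compare $\mathbb E\psi(r)$ with its value on products of two-point densities. The comparison is by induction, using the secants of $\psi$.
3. When $\Delta(r)>0$, show that a sufficiently smooth $\psi$ loses only a controlled multiple of $\Delta(r)$.
4. Choose a smooth $\psi$ above the function $(s-e^\kappa)_+$.

The lower bounds come from Proposition 5, which is proved independently in Section A.6.

### A.1 Setup and Notation

Put $\gamma=e^\epsilon$ and $\tau=1-1/\gamma$. We will use $\epsilon/\tau\le1+\epsilon$, which follows from $\gamma\ge1+\epsilon$.

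A *density* is a function $r\ge0$ with $\mathbb Er=1$ on a product of $n$ finite probability spaces in which every point has positive mass. Let $S^{(i)}$ be $S$ with its $i$-th entry resampled independently, and define
$$\Delta_i(r)=\mathbb E\big(r(S)-\gamma r(S^{(i)})\big)_+,\qquad\Delta(r)=\sum_{i=1}^n\Delta_i(r).$$
LCZ use the one-coordinate version of this privacy excess. We keep all the other coordinates inside the positive part.

**Lemma A.1.** *Let $\theta\ge0$, and suppose that $\mathbb E(r-e^\kappa)_+\le M+\theta\Delta(r)$ for all densities $r$. If $M+\theta n\delta\le\beta$, then $I_n^*(\epsilon,\delta,\beta)\le\kappa$. For $\delta=0$, the hypothesis is needed only when $\Delta(r)=0$.*

*Proof.* Every event can be approximated in $(P+Q)$-measure by a finite union of measurable boxes, so it suffices to check (1) for such unions. Such an event depends only on the cells of finite partitions of the coordinate spaces and the output space. Discard the null cells.

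The induced algorithm on cells draws each entry from its conditional law within its cell, runs $\mathcal A$, and reports the output cell. Coupling the unchanged entries shows that it is $(\epsilon,\delta)$-DP. We may thus assume that all spaces are finite.

Let $Y=\mathcal A(S)$ and $r_y(s)=P(y\mid s)/P(y)$. Each $r_y$ is a density, and
$$\mathbb E_Y\Delta_i(r_Y)=\mathbb E\sum_y\big(P(y\mid S)-\gamma P(y\mid S^{(i)})\big)_+\le\delta .$$
Hence $P(F)-e^\kappa Q(F)\le\mathbb E_Q(r_Y(S)-e^\kappa)_+\le M+\theta n\delta$. ∎

For $c\in[1/\gamma,1]$, let $\xi_c$ be the random variable with mean one and values in $\{c,\gamma c\}$. It is the likelihood ratio of $\mathrm{Ber}(p)$ to $\mathrm{Ber}(q)$, evaluated under the latter, where $c=1/(1+(\gamma-1)q)$ and $p=(1-c)/\tau$.

Convex functions below are continuous on $[0,\infty)$. With independent factors, set
$$M_n(\psi)=\max_{c_1,\dots,c_n}\mathbb E\,\psi(\xi_{c_1}\cdots\xi_{c_n}),\qquad M_0(\psi)=\psi(1),\qquad H_n(\kappa)=M_n\big((\cdot-e^\kappa)_+\big).$$
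Let $\Pi_c$ be the product of $n$ independent copies of $\xi_c$, and let $Z_c=n\log c+\epsilon\,\mathrm{Bin}(n,p)$. Changing measure from $q$ to $p$ gives
$$\mathbb E(\Pi_c-e^v)_+=\mathbb E(1-e^{v-Z_c})_+ .\tag{5}$$

The next lemma is essentially due to Dong et al. (2020). We include a proof.

**Lemma A.2.**

1. *For convex $\psi$, $M_n(\psi)=\max_c\mathbb E\psi(\Pi_c)$.*
2. *For $\beta\in[0,1)$, $H_n(\kappa)\le\beta$ holds if and only if $\kappa\ge K_n(\beta)$.*
3. *For $\lambda>0$, $\mathbb E\xi_c^{1+\lambda}\le\exp(\lambda C(\epsilon)+\lambda^2\epsilon^2/8)$. Moreover, $C(\epsilon)<\min\{\epsilon^2/8,\epsilon\}$.*

*Proof.* 1. The product $\xi_c\xi_{c'}$ has mean one and values $cc',\gamma cc',\gamma^2cc'$. The last value has probability $(1/c-1)(1/c'-1)/(\gamma-1)^2$. Replacing both parameters by $\sqrt{cc'}$ preserves the three values and does not decrease this probability.

The expectation of a convex function therefore does not decrease, as one sees by subtracting its secant through the first two values. This also holds conditionally on the other factors. So a maximizer that minimizes $\sum_i\log^2c_i$ has equal parameters.

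2. The likelihood ratio $\Pi_c$ increases with the number of successes. Hence $\mathbb E(\Pi_c-e^\kappa)_+=\max_j\big(B_j(p)-e^\kappa B_j(q)\big)_+$. Now apply part 1, using continuity at $q\in\{0,1\}$.

3. The variable $W=\log c+\epsilon\,\mathrm{Ber}(p)$ satisfies $\mathbb Ee^{\lambda W}=\mathbb E\xi_c^{1+\lambda}$ and has mean
$$m(c)=\log c+\epsilon(1-c)/\tau .$$
We have $m''\le-1$. The maximum is $m(c_*)=C(\epsilon)$, attained at $c_*=\tau/\epsilon\in(1/\gamma,1)$, where $p=p_*$. Hoeffding's lemma gives the moment bound.

At $\lambda=-1$, where Hoeffding's lemma is strict, it gives $0<-m(c_*)+\epsilon^2/8$. Finally, $W<\epsilon$ at $c=c_*$. ∎

### A.2 Proof of Theorem 1

We first describe an induction step that is also used for Theorem 2. The goal is an inequality of the form
$$\mathbb E\psi(r)\le M+\theta\Delta(r)\qquad\text{whenever }M_n(\psi)\le M,\tag{6}$$
with fixed $M$ and $\theta\ge0$. It is trivial for $n=0$.

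**Slicing.** Write a dataset as $(x,z)$, where $x$ is the first entry and has law $\mu$. Define
$$w(x)=\mathbb E_zr(x,z),\qquad r_x=\frac{r(x,\cdot)}{w(x)},\qquad\Psi_x(s)=\mathbb E_z\psi\big(s\,r_x(z)\big),$$
with $r_x\equiv1$ if $w(x)=0$. Put
$$M_x=M+\theta\Delta(r_x),\qquad h(x)=\Psi_x(w(x))-M_xw(x).$$
Since $\mathbb Ew=1$ and $\mathbb E[w(x)\Delta(r_x)]=\sum_{i\ge2}\Delta_i(r)$, inequality (6) is equivalent to
$$\mathbb Eh\le\theta\Delta_1(r).\tag{7}$$

The convex function $\psi_c(s)=\mathbb E\psi(s\xi_c)$ satisfies $M_{n-1}(\psi_c)\le M$. The induction hypothesis, applied to $\psi_c$ and $r_x$, gives
$$\mathbb E\Psi_x(\xi_c)\le M_x\qquad\text{for all }c\in[1/\gamma,1].\tag{8}$$

**Secants.** For convex $f$ and $c>0$, let $\ell_{f,c}$ be the affine function that agrees with $f$ at $c$ and $\gamma c$. Its value at zero is $-A_f(c)$, where
$$A_f(c)=\frac{f(\gamma c)-\gamma f(c)}{\gamma-1}.$$
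We use this formula at $c=0$ too. The function $A_f$ is nondecreasing, because its right derivative is $(f'(\gamma c)-f'(c))/\tau$.

We claim that $\ell_{\Psi_x,c}(1)\le M_x$ for every $c>0$. If $1\in[c,\gamma c]$, this is (8). Otherwise, convexity and (8) at $c=1$ give $\ell_{\Psi_x,c}(1)\le\Psi_x(1)\le M_x$.

Every affine function satisfies $\ell(s)=s\ell(1)+(1-s)\ell(0)$. Hence, for all $s\ge0$ and $c>0$,
$$\Psi_x(s)-M_xs\le(s-1)A_{\Psi_x}(c)-\big[\ell_{\Psi_x,c}(s)-\Psi_x(s)\big].\tag{9}$$
The bracket vanishes when $s\in\{c,\gamma c\}$. Define
$$a_-(x)=A_{\Psi_x}\big(w(x)/\gamma\big)=\mathbb E_zA_\psi\big(r(x,z)/\gamma\big),\qquad a_+(x)=A_{\Psi_x}(w(x))=\mathbb E_zA_\psi\big(r(x,z)\big).$$
Apply (9) at $s=w(x)$ with these two choices of $c$, and take convex combinations. This yields
$$h(x)\le(w(x)-1)\,a\qquad\text{for all }a\in[a_-(x),a_+(x)].\tag{10}$$
If $w(x)=0$, both sides equal $\psi(0)$.

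**Proposition A.3.** *If $\Delta(r)=0$, then $\mathbb E\psi(r)\le M_n(\psi)$ for every convex $\psi$.*

*Proof.* Run the induction with $\theta=0$. The hypothesis applies to the slices because $\Delta(r_x)=0$.

Since $r(x,z)/\gamma\le r(x',z)$ for all $x,x',z$, monotonicity of $A_\psi$ gives $a_-(x)\le a_+(x')$. The intervals in (10) therefore have a common point $a$. Thus $\mathbb Eh\le a\,\mathbb E(w-1)=0$, which is (7). ∎

*Proof of Theorem 1.* Take $\psi(s)=(s-e^\kappa)_+$ with $\kappa=K_n(\beta)$. Proposition A.3 and Lemmas A.1 and A.2 give the upper bound. Proposition 5 gives the lower bound. ∎

### A.3 Proof of Theorem 2

When $\Delta_1(r)>0$, the intervals in (10) need not intersect. We control the resulting loss for smooth test functions.

For $k,\lambda>0$, let $\mathcal C(k,\lambda)$ be the class of functions
$$\psi(s)=\int_{\mathbb R}(s-e^v)_+\,g(v)\,dv,$$
where $g$ is a probability density with $g\le k$ and
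$$e^{-(1+\lambda)t}g(v)\le g(v+t)\le e^{\lambda t}g(v)\qquad(v\in\mathbb R,\ t\ge0).\tag{11}$$
If $\rho\ge0$ is a random variable with mean one, then $s\mapsto\mathbb E\psi(s\rho)$ has the density $v\mapsto\mathbb E[\rho\,g(v+\log\rho);\,\rho>0]$. It therefore lies in the same class. In particular, so do $\psi_c$ and $\Psi_x$.

Every member $f$ of the class has $f'(s)=\int_{-\infty}^{\log s}g$, so
$$0\le f'\le1,\qquad A_f(0)=0,\qquad0\le A_f'\le k\epsilon/\tau\le k(1+\epsilon).\tag{12}$$
Set
$$\sigma=\tfrac14e^{-\lambda\epsilon},\qquad\Lambda=1+1/\sigma=1+4e^{\lambda\epsilon}.$$

**Proposition A.4.** *Let $\psi\in\mathcal C(k,\lambda)$ and $M_n(\psi)\le M\le1$. Then (6) holds for every density $r$ in each of the following cases:*

*(a) $\theta=1-M+\Lambda k\epsilon$;*

*(b) $\theta=1-M$, provided that $\lambda\epsilon\le1$ and $7(1+2\epsilon)k\le1-M$.*

The proof uses two lemmas. The first will show that (10) has slack in the middle of its interval.

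**Lemma A.5.** *Let $f\in\mathcal C(k,\lambda)$, $w>0$ and $R=\sqrt\gamma$. Let $a_-,a_\circ,a_+$ be the values of $A_f$ at $w/\gamma$, $w/R$ and $w$. Then*
$$\Gamma:=\ell_{f,w/R}(w)-f(w)\ \ge\ \sigma\tau\max\{a_\circ-a_-,\ a_+-a_\circ\}.$$

*Proof.* Replacing $f(s)$ by $f(ws)/w$ translates $g$, so we may assume $w=1$. For $u>1$, define the tent function
$$T_u(y)=\frac{\big(\min\{u-y,\ uy-1\}\big)_+}{u-1}.$$
Evaluating the secants of $s\mapsto(s-y)_+$ and integrating gives
$$a_+-a_-=\int T_\gamma(e^v)g(v)\,dv,\qquad\Gamma=\frac{R-1}{R+1}\int T_R(e^v)g(v)\,dv .$$
Write $y=e^v$. By direct calculation and (11):

- for $1\le y\le R$, we have $T_\gamma(y^2)=\frac{R+y}{R+1}T_R(y)$ and $g(2v)\le R^\lambda g(v)$;
- for $1/R\le y\le1$, we have $T_\gamma(y^2)=\frac{Ry+1}{R+1}T_R(y)$ and $g(2v)\le R^\lambda g(v)/y$.

In both cases $T_\gamma(y^2)g(2v)\le\frac{2R^{1+\lambda}}{R+1}T_R(y)g(v)$. For all other $y$, both sides vanish. Substituting $2v$ for $v$ in the first integral gives
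$$\Gamma\ge\frac{1-1/R}{4R^\lambda}\,(a_+-a_-).\tag{13}$$

Next, $A_f(c)=\int\alpha(c,e^v)g(v)\,dv$, where
$$\alpha(c,y)=\frac{(\gamma c-y)_+-\gamma(c-y)_+}{\gamma-1}.$$
This kernel is nondecreasing in $c$ and homogeneous of degree one. Thus
$$a_+-a_\circ=R\int\big[\alpha(1/R,e^v)-\alpha(1/\gamma,e^v)\big]\,g(v+\epsilon/2)\,dv .$$
By (11), this lies between $R^{-\lambda}(a_\circ-a_-)$ and $R^{1+\lambda}(a_\circ-a_-)$. Consequently $a_+-a_-$ is at least $1+R^{-1-\lambda}\ge R^{-\lambda}(1+1/R)$ times the maximum in the statement. Insert this into (13), and use $1-R^{-2}=\tau$ and $R^{2\lambda}=e^{\lambda\epsilon}$. ∎

We return to the induction step, now with $\psi\in\mathcal C(k,\lambda)$ and with (8) available. Put
$$D(x,x')=\mathbb E_z\big(r(x,z)-\gamma r(x',z)\big)_+,$$
so that $\mathbb E_{x,x'}D=\Delta_1(r)$. The definitions and (12) give
$$w(x)-\gamma w(x')\le D(x,x'),\qquad\big(a_-(x)-a_+(x')\big)_+\le\frac{k\epsilon}{\gamma-1}D(x,x').\tag{14}$$

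**Lemma A.6.** *Let $\nu$ be a law for the first entry with $\bar w:=\mathbb E_\nu w\le1$, and put $\bar D=\mathbb E_{\nu\otimes\nu}D$. Let $a_0\ge0$. Suppose that $h(x)\le(w(x)-1)a_0$ for every $x$ in the support of $\nu$ with $a_-(x)>a_0$. Then*
$$\mathbb E_\nu h\le(a_0+\Lambda k\epsilon)\,\bar D .$$

*Proof.* **Three bounds for each slice.** Fix $x$ with $a_-<a_+$, and omit it from the notation. The affine function $a\mapsto h-(w-1)a$ is nonpositive at $a_-$ and $a_+$ by (10). By (9), it is at most $-\Gamma$ at $a_\circ$, where $\Gamma$ and $a_\circ$ are those of Lemma A.5 for $f=\Psi_x$.

The midpoint of $[a_-,a_+]$ is a convex combination of $a_\circ$ and the endpoint farther from it. The weight on $a_\circ$ is
$$\frac{(a_+-a_-)/2}{\max\{a_\circ-a_-,\ a_+-a_\circ\}}.$$
By Lemma A.5, the affine function is therefore at most $-\sigma\tau(a_+-a_-)/2$ at the midpoint.

Define $\varphi$ by $h=(w-1)a_-+\varphi\,(a_+-a_-)$. The bounds at the two endpoints and the midpoint become
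$$\varphi\le0,\qquad\varphi\le w-1,\qquad\varphi\le\tfrac12(w-1-\sigma\tau).\tag{15}$$
If $a_-=a_+$, set $\varphi=0$.

**Decomposition by levels.** For $a\ge0$, partition the values of $x$ into
$$G^+_a=\{a<a_-\},\qquad G^0_a=\{a_-\le a<a_+\},\qquad G^-_a=\{a_+\le a\}.$$
On the support of $\nu$,
$$h\le\int_0^{a_0}\big[(w-1)\mathbf 1_{G^+_a}+\varphi\mathbf 1_{G^0_a}\big]\,da .$$
For $a_->a_0$ this is the hypothesis. For $a_-\le a_0$ it follows from $\varphi\le0$ and $h\le(w-1)a_-+\varphi\,(a_+-a_-)$. Let $J(a)$ be the $\nu$-expectation of the integrand.

**A single level.** Put $u=\gamma\nu(G_a^+)$ and $u'=\nu(G_a^-)$. Integrate the first inequality of (14) over $x\in G^+_a$ and all $x'$. Since $\bar w\le1$, this gives
$$\mathbb E_\nu\big[(w-1)\mathbf 1_{G^+_a}\big]\le\bar D+\tau u .$$
Integrating instead over all $x$ and $x'\in G^-_a$ gives $\gamma\,\mathbb E_\nu[w\mathbf 1_{G^-_a}]\ge\bar wu'-\bar D$. Hence
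$$\mathbb E_\nu\big[(w-1)\mathbf 1_{G^+_a\cup G^0_a}\big]\le\tau u'-(1-\bar w)\Big(1-\frac{u'}\gamma\Big)+\frac{\bar D}\gamma\le\bar D+\tau u'.$$
Also $\nu(G^0_a)\ge1-u-u'$. The three bounds in (15) now yield
$$J(a)\le\bar D+\tau\min\Big\{u,\ u',\ \tfrac12\big(u+u'-\sigma(1-u-u')\big)\Big\}.$$

This minimum is at most $\Lambda uu'$. If $\max\{u,u'\}\ge1/\Lambda$, one of the first two entries shows it. Otherwise $(1-\Lambda u)(1-\Lambda u')\ge0$, so $u+u'-1/\Lambda\le\Lambda uu'$. The third entry equals $\frac{1+\sigma}2(u+u'-1/\Lambda)$ and is then at most $\Lambda uu'$. Therefore
$$J(a)\le\bar D+\Lambda(\gamma-1)\,\nu(G^+_a)\,\nu(G^-_a).$$

**Integration.** By the second inequality of (14),
$$\int_0^\infty\nu(G^+_a)\nu(G^-_a)\,da=\mathbb E_{\nu\otimes\nu}\big(a_-(x)-a_+(x')\big)_+\le\frac{k\epsilon}{\gamma-1}\bar D .$$
Integrating the bound on $J$ over $[0,a_0]$ finishes the proof. ∎

*Proof of Proposition A.4.* We use induction on $n$, with $k,\lambda,M,\theta$ fixed. Since $\psi_c\in\mathcal C(k,\lambda)$, we have (8), and it remains to prove (7). Put $N=1-M$. The function $s\mapsto\Psi_x(s)-M_xs$ has slope at most $N$ and is nonpositive at $s=1$.

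(a) Apply Lemma A.6 with $\nu=\mu$ and $a_0=N$. Its hypothesis holds for $w(x)>1$ by the slope bound. It holds for $w(x)\le1$ by (10) at $a=a_-(x)>N$. The conclusion is (7).

(b) We split the values of $x$ according to whether they lie in $G=\{w\le2\gamma\}$.

For $x\notin G$, use (9) with $s=2\gamma$ and $c=2$, followed by (12):
$$\Psi_x(2\gamma)-2\gamma M_x\le(2\gamma-1)\cdot2k(1+\epsilon)\le N\gamma .$$
The slope bound and (14) give
$$h(x)\le N\gamma+N(w(x)-2\gamma)=N(w(x)-\gamma)\le N\,\mathbb E_{x'}D(x,x').\tag{16}$$

On $G$, we have $a_-\le2k(1+\epsilon)$ by (12). The law $\nu=\mu(\cdot\mid G)$ satisfies $\mathbb E_\nu w\le1$, because only points with $w>1$ were removed. Lemma A.6 thus applies with $a_0=2k(1+\epsilon)$. Since $\Lambda\le1+4e<12$,
$$\mathbb E[h\mathbf 1_G]\le\frac{k(2+14\epsilon)}{\mu(G)}\;\mathbb E\big[D(x,x')\mathbf 1_G(x)\big].$$
Markov's inequality gives
$$\frac1{\mu(G)}\le1+\frac1{2\gamma-1}\le1+\frac1{(1+\epsilon)^2}.$$
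As $2+14\epsilon\le5(1+\epsilon)^2$, the prefactor is at most $k(7+14\epsilon)\le N$. Adding the integral of (16) over the complement of $G$ proves (7). ∎

**Test functions.** For $\lambda>0$, $b\ge0$ and $v_0\in\mathbb R$, let $\psi_{\lambda,b,v_0}$ be the function with density
$$g(v)=k\min\big\{e^{\lambda(v-v_0)},\ 1,\ e^{-(1+\lambda)(v-v_0-b)}\big\},\qquad\frac1k=\frac1\lambda+b+\frac1{1+\lambda}.$$
It belongs to $\mathcal C(k,\lambda)$.

**Lemma A.7.** *For $\psi=\psi_{\lambda,b,v_0}$ and all $s,t\ge0$,*
$$\psi(s)\ge(s-e^{v_0+b})_+,\tag{17}$$
$$\psi(s)\le(s-e^{v_0-t})_++\frac k\lambda e^{-\lambda t}s,\tag{18}$$
$$\psi(s)\le\frac k\lambda e^{-\lambda v_0}s^{1+\lambda}.\tag{19}$$

*Proof.* Using $e^b-1\le be^b$, we have
$$\int e^vg(v)\,dv=ke^{v_0}\Big(\frac1{1+\lambda}+e^b-1+\frac{e^b}\lambda\Big)\le e^{v_0+b}.$$
Jensen's inequality gives (17). For (18), split the integral defining $\psi$ at $v_0-t$. For (19), use $\psi(s)\le s\int_{-\infty}^{\log s}ke^{\lambda(v-v_0)}dv$. ∎

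Combining (17), Proposition A.4 and Lemma A.1 gives the criterion used in all remaining upper bounds:
$$M_n(\psi_{\lambda,b,v_0})\le M\le 1\quad\text{and}\quad M+\theta n\delta\le\beta\qquad\Longrightarrow\qquad I_n^*(\epsilon,\delta,\beta)\le v_0+b.\tag{20}$$
Here $\theta$ is taken from either case of Proposition A.4. Case (b) with $M=\bar\beta$ is available when $\lambda\epsilon\le1$ and $k\le1/\omega$. It then gives $M+\theta n\delta=\beta$ exactly.

We need one more fact, namely that $H_n$ decreases at a definite rate.

**Lemma A.8.** *Let $\bar\beta\in(0,1)$, $K=K_n(\bar\beta)$, $N=1-\bar\beta$ and $l=n+\lceil1/\epsilon\rceil$. Then*
$$H_n(K+\epsilon)\le\bar\beta\Big(1-\frac N{2l}\Big).$$

*Proof.* Since $\Pi_c\le\gamma^n$, we have $(\Pi_c-N\gamma^n)_+\le\bar\beta\,\Pi_c$. Lemma A.2 then gives $K\le n\epsilon+\log N$.

Fix $c$ and put $f_j=\mathbb E(\Pi_c-e^{K+j\epsilon})_+$ for $j\in\mathbb Z$. Then $f_0\le\bar\beta$ and
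$$f_{-l}\ge1-e^{K-l\epsilon}\ge1-N/2 .$$
By (5), the sequence $(f_j)$ is the convolution of a binomial mass function with $j\mapsto(1-c^{-n}e^{K+j\epsilon})_+$. Both are log-concave without internal zeros, and convolution preserves this property (Keilson & Gerber, 1971). Using $\bar\beta\le(1-N/2)^2$, we get
$$f_1\le f_0\,(f_0/f_{-l})^{1/l}\le\bar\beta\,(1-N/2)^{1/l}\le\bar\beta\Big(1-\frac N{2l}\Big).$$
Now maximize over $c$. ∎

*Proof of Theorem 2.* The lower bound is Proposition 5. For both upper bounds take $\lambda=1/\epsilon$.

1) Use the notation of Lemma A.8. Choose $b=\omega-\epsilon$, $t=\epsilon\log(n/\bar\beta)$ and $v_0=K+\epsilon+t$. Then $k\le1/\omega$. By (18) and Lemma A.8,
$$M_n(\psi)\le\bar\beta\Big(1-\frac N{2l}\Big)+\frac{\epsilon\bar\beta}{\omega n}\le\bar\beta .$$
The last step uses $2l\epsilon\le2(n+1)\epsilon+2\le7n(1+2\epsilon)$. Criterion (20), in case (b), gives $I_n^*\le K+t+\omega$.

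2) Choose $b=13\epsilon/\eta$ and $v_0=K_n(\bar\beta-\eta)$, so that $k\epsilon\le\eta/13$. By (18) with $t=0$, we may take $M=\bar\beta-12\eta/13$. In case (a), since $\Lambda<12$,
$$M+\theta n\delta\le\beta-\tfrac{12}{13}\eta\,(1-2n\delta)\le\beta .$$
Apply (20). ∎

### A.4 Proof of Theorem 3

Choose $\lambda=\sqrt{8L/n}/\epsilon$ and
$$v_0=nC(\epsilon)+\frac{n\lambda\epsilon^2}8+\frac L\lambda=nC(\epsilon)+\epsilon\sqrt{\frac{nL}2}.$$
By (19) and Lemma A.2, every $b\ge0$ satisfies
$$M_n(\psi_{\lambda,b,v_0})\le k\bar\beta/\lambda\le\bar\beta .$$

First take $b=\Lambda\epsilon n\delta/\beta_0$ and $M=k\bar\beta/\lambda$. In case (a),
$$M+\theta n\delta=n\delta+(1-n\delta)M+\Lambda k\epsilon n\delta=n\delta+\beta_0k\Big(\frac1\lambda+b\Big)\le\beta .$$
Thus (20) gives (4).

If $n\ge8L$, then $\lambda\epsilon\le1$. Take $b=(\omega-1/\lambda)_+\le\omega$, so that $k\le1/\omega$, and apply (20) in case (b) with $M=\bar\beta$.

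If $n\epsilon^2\ge8\omega^2L$, then $1/\lambda\ge\omega\ge\epsilon$. The same choice applies and gives $b=0$. ∎

### A.5 Proof of Theorem 4

All implicit constants depend only on $\epsilon$ and $\eta$. Bounded values of $n$ are covered by Theorem 2, because $\log(1-\bar\beta)\le K_n(\bar\beta)\le n\epsilon$. So let $n$ be large. Put $z=\Phi^{-1}(1-\bar\beta)$ and, for a constant $t$ chosen below,
$$v_t=nC(\epsilon)+z\sqrt{nV(\epsilon)}+t .$$

The variable $Z_c$ has mean $nm(c)$ and variance $ns(c)^2$, where $s(c)=\epsilon\sqrt{p(1-p)}$. Fix a compact interval $\mathcal N\subset(1/\gamma,1)$ with $c_*$ in its interior. On $\mathcal N$, the function $s$ is Lipschitz and bounded away from zero.

Let $U$ be independent of $Z_c$, with $\mathbb E|U|=O(1)$. The Berry–Esseen theorem and the Lipschitz continuity of $\Phi$ give, uniformly in $c\in\mathcal N$ and $t$,
$$\Pr\{Z_c>v_t+U\}=1-\Phi\Big(z+\frac{t+d_n(c)}{\sqrt n\,s(c)}\Big)+O(n^{-1/2}),\tag{21}$$
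where
$$d_n(c)=n\big(m(c_*)-m(c)\big)+z\sqrt n\,\big(s(c_*)-s(c)\big).$$
We have $d_n(c_*)=0$. Since $m''\le-1$, we also have
$$d_n(c)\ge\tfrac n2(c-c_*)^2-O\big(\sqrt n\,|c-c_*|\big)\ge-O(1).$$

**Lower bound.** Take $c=c_*$ and $U$ standard exponential. By (5), the left side of (21) equals $\mathbb E(\Pi_{c_*}-e^{v_t})_+$. For a sufficiently negative constant $t$ and all large $n$, it exceeds $\bar\beta$. Hence $I_n^*\ge K_n(\bar\beta)>v_t$.

**Upper bound.** Take $\psi=\psi_{1/\epsilon,\,\omega,\,v_t}$, and let $v_t+U$ have the corresponding density $g$. Then $\mathbb E|U|=O(1)$, and (5) gives
$$\mathbb E\psi(\Pi_c)\le\Pr\{Z_c>v_t+U\}.$$
For a sufficiently large constant $t$ and all large $n$, (21) shows that this is at most $\bar\beta$ for every $c\in\mathcal N$.

For $c\notin\mathcal N$, we have $v_t-nm(c)=\Omega(n)$, while $\mathbb E|Z_c-nm(c)-U|=O(\sqrt n)$. By Markov's inequality the probability tends to zero, uniformly in $c$.

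Thus $M_n(\psi)\le\bar\beta$ by Lemma A.2. Criterion (20), in case (b), gives $I_n^*\le v_t+\omega$. ∎

### A.6 Proofs of Propositions 5 and 6

*Proof of Proposition 5.* Changing one entry changes the laws of two bits in the encodings. The likelihood ratio is at most $\frac pq\cdot\frac{1-q}{1-p}=\gamma$. The changed entry is disclosed with probability $\delta$, and disclosures of other entries are unaffected. So the algorithm is $(\epsilon,\delta)$-DP.

Fix $j$. Let $F$ be the event that either the output is a correct pair $(i,X_i)$, or the output consists of encodings and at least $j$ indices $i$ have a one in position $X_i$ of the $i$-th encoding. Then
$$P(F)=n\delta+(1-n\delta)B_j(p),\qquad Q(F)=\frac{n\delta}d+(1-n\delta)B_j\Big(q+\frac{p-q}d\Big).$$
As $d\to\infty$, the ratio $(P(F)-\beta)/Q(F)$ tends to $(B_j(p)-\bar\beta)/B_j(q)$. Take the supremum over $q$ and $j$. ∎

*Proof of Proposition 6.* Take $p=1-q$, so that $p/q=\sqrt\gamma$ and $p-q=\epsilon/4+O(\epsilon^2)$. The algorithm picks $i\in\{1,2\}$ uniformly. It outputs $i$, two independent unary encodings of $X_i$, and one encoding of the other entry.

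If the changed entry is encoded once, the likelihood ratio is at most $\gamma$. If it is encoded twice, four bits change their law. The ratio then exceeds $\gamma$ for only one pattern of these bits, with excess mass $p^4-\gamma q^4=p^2(p-q)$. The algorithm is therefore $(\epsilon,\delta)$-DP with
$$2\delta=p^2(p-q)=\epsilon/16+O(\epsilon^2).$$

Let $F$ be the event that at least two of the three encodings have a one at the position of their data entry. As $d\to\infty$,
$$P(F)-Q(F)\to(p^3+3p^2q)-(q^3+3q^2p)=(p-q)(1+2pq)=3\epsilon/8+O(\epsilon^2).$$
Choose $\beta$ so that $\bar\beta=0.3\epsilon$. Then $\beta=0.3625\,\epsilon+O(\epsilon^2)$, which is below this limit for small $\epsilon$. Hence $I_2^*(\epsilon,\delta,\beta)>0$.

On the other hand, for general $q$ we have $p-q=\epsilon q(1-q)+O(\epsilon^2)$ uniformly. Therefore
$$H_2(0)=\sup_q\max\big\{p^2-q^2,\ (1-q)^2-(1-p)^2\big\}=\frac{8\epsilon}{27}+O(\epsilon^2)<\bar\beta .$$
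Lemma A.2 gives $K_2(\bar\beta)\le0$. ∎
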